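# Sufficient Dimension Reduction and Maximum Likelihood Thresholds: An Analysis via Orthogonal Representations of Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Taeb and Chandrasekaran proposed Gaussian models for responses $Y\in\mathbb R^p$ and covariates $X\in\mathbb R^q$ in which a $k$-dimensional projection $f(X)$ is sufficient for $Y$, and $Y|f(X)$ follows a graphical model with graph $G$ and $h$ latent variables. We ask how many observations are needed before the likelihood of such a model is bounded. Without dimension reduction or latent variables the answer is $q+\mathrm{mlt}(G)$, where $\mathrm{mlt}(G)$ is a rigidity-theoretic invariant with no known combinatorial formula. We show that reducing the covariates leaves the term $q$ intact and instead lowers the term contributed by the graph. For every graph, once $q$ exceeds an explicit bound, the threshold for $k=1$ is exactly $q$ plus the clique number. With $h$ latent variables it is exactly $q$ plus the largest number of vertices that have an orthonormal representation in $\mathbb R^{h+1}$. For $h=0$ we also give an exact formula for $k=2$, determine the graph term up to a polynomial for every $k$, and show that it is $\Theta(k+\log p)$ for almost all graphs. Deciding whether the likelihood is unbounded is NP-hard.

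## 1 Introduction

Let $(Y,X)\in\mathbb R^p\times\mathbb R^q$ be a centered Gaussian vector with precision matrix $\Theta$. The rank of the block $\Theta_{YX}$ is the smallest dimension of a linear map $f$ for which $Y|X$ and $Y|f(X)$ have the same law, and $\Theta_Y$ is the precision matrix of that law. Taeb & Chandrasekaran (2015) used these facts to combine sufficient dimension reduction (SDR) with structured models for the responses. They take $\Theta_{YX}$ to have low rank, and $\Theta_Y$ to be sparse (SDR-GM), diagonal minus low-rank (SDR-FM), or sparse minus low-rank (SDR-LVGM). Their convex program selects the sufficient dimension $k$, the graph $G$, and the number $h$ of latent variables.

Refitting a selected structure, or comparing structures by likelihood ratios or information criteria, requires that the unpenalized likelihood be bounded. The smallest sample size at which this holds almost surely is the *maximum likelihood threshold* of the model.

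Each ingredient has been studied on its own. A graphical model without covariates has threshold $\mathrm{mlt}(G)$. Unrestricted regression on the covariates uses $q$ degrees of freedom and raises this to $q+\mathrm{mlt}(G)$. Reduced-rank regression with an unstructured error covariance has threshold $q+p$ for every $k\ge1$, since a sample canonical correlation equals one below that size. One might therefore expect $k$ to play no role in the combined model. It turns out to play a large one.

### 1.1 Our Contributions

We show that the rank constraint on $\Theta_{YX}$ limits the rank of the directions in which $\Theta_Y$ can diverge. The threshold is then governed by low-dimensional orthonormal representations of $G$, in the sense of Lovász (1979). Except where noted, the statements below assume that $q\ge p$ or $q\ge(h+k+1)(d+1)$, where $d$ is the degeneracy of $G$. In particular, $d$ is at most the maximum degree.

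**SDR + Graphical Modeling.** For $h=0$ the threshold is $q+\mathrm{mlt}_k(G)$, where the invariants $\mathrm{mlt}_k(G)$ increase from the clique number $\omega(G)$ to $\mathrm{mlt}(G)$. We obtain the following values.

| $k$ | Every graph | Uniformly random graph |
|---|---|---|
| $1$ | $\omega(G)$ | $(2+o(1))\log_2p$ |
| $2$ | exact formula (2.2) | $(2+o(1))\log_2p$ |
| general | determined up to a polynomial by (2.3) | $\Theta(k+\log p)$ |

For almost all graphs $\mathrm{mlt}(G)$ has order $p$. A sufficient dimension $k=O(\log p)$ thus reduces the required residual degrees of freedom $n-q$ exponentially. In the worst case, however, $\mathrm{mlt}_k(G)/\omega(G)$ grows exponentially in $k$.

**SDR + Latent-Variable Graphical Modeling.** Let $\omega_r(G)$ be the largest number of vertices that have an orthonormal representation in $\mathbb R^r$. For $k=1$, every graph, and every $h$, the threshold is exactly
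$$q+\omega_{h+1}(G).$$
Below this value the likelihood is unbounded for every dataset. For graphs of bounded degeneracy the same expression is correct up to $O(1+\sqrt h)$ for all $k$ and $q$. A latent variable can therefore cost as many observations as an entire clique, whereas an observed covariate costs one.

**Computation.** With no rank constraint, checking boundedness is a semidefinite feasibility problem. With no graph constraint, it is a canonical correlation computation. With both constraints it is NP-hard, which gives a formal reason to work with relaxations.

### 1.2 Related Work

Buhl (1993) bounded $\mathrm{mlt}(G)$ between the clique number and the treewidth plus one. Uhler (2012), Ben-David (2015), and Gross & Sullivant (2018) improved the upper bound using algebraic geometry, degeneracy, and rigidity. Blekherman & Sinn (2019) treated complete bipartite graphs, and Drton et al. (2019) treated path diagrams.

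The closest work is that of Bernstein et al. (2024), who characterize $\mathrm{mlt}(G)$ through positive semidefinite stresses and bound it below by global rigidity; see Bernstein (2026) for a survey. Our Lemma 5.1 adapts their stress criterion to the reduced-rank likelihood of Anderson (1951). Robertson & Symons (2007) studied factor analysis with singular sample covariance matrices. To our knowledge, thresholds have not been determined for graphical models combined with a rank constraint, either on $\Theta_{YX}$ or on the latent component of Chandrasekaran et al. (2012).

The ranks of extreme sparse positive semidefinite matrices were studied by Agler et al. (1988), Laurent (2001), and Blekherman et al. (2017). Our question is which ranks are compatible with a kernel containing generic data. Orthogonal representations have been used to construct stresses of maximal rank (Connelly et al., 2020), whereas we need stresses of small rank. Our upper bound for random graphs uses the zero-pattern counting argument of Rónyai et al. (2001).

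### 1.3 Notation

The graph $G$ has vertex set $\{1,\dots,p\}$, and $G[T]$ is the subgraph induced by $T$. The degeneracy $d$ is the largest minimum degree of a subgraph of $G$. We write $\mathbb S_G$ for the symmetric matrices whose off-diagonal entries vanish outside the edges of $G$, and $A'$ for the transpose of $A$. A matrix with $m$ columns is in *general position* if every set of at most $m$ of its rows is linearly independent.

## 2 Maximum Likelihood Thresholds

### 2.1 Technical Setup

Fix $h\ge0$ and $1\le k\le\min\{p,q\}$. Define
$$\mathcal K=\{S-L:\ S\in\mathbb S_G,\ L\succeq0,\ \mathrm{rank}(L)\le h,\ S-L\succ0\},$$
$$\mathcal M=\{\Theta\succ0:\ \Theta_Y\in\mathcal K,\ \mathrm{rank}(\Theta_{YX})\le k\}.$$
The $n$ observations are the columns of $\mathbf Y\in\mathbb R^{p\times n}$ and $\mathbf X\in\mathbb R^{q\times n}$, and $\Sigma_n$ is their joint second-moment matrix. Up to constants, the log-likelihood is $\ell(\Theta)=\log\det\Theta-\mathrm{trace}(\Theta\Sigma_n)$.

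**Definition 2.1.** The *threshold* $N=N(G,h,k,q)$ is the smallest $n$ such that $\sup_{\mathcal M}\ell<\infty$ for Lebesgue-almost every dataset.

Equivalently, the supremum is almost surely finite for samples from any nondegenerate Gaussian distribution. Since $\mathcal M$ is a cone, adding observations preserves boundedness.

**Definition 2.2.** An *orthonormal representation* of a vertex set $T$ in $\mathbb R^r$ is a family of unit vectors $(v_i)_{i\in T}$ with $v_i\perp v_j$ whenever $i\ne j$ are nonadjacent. Let $\omega_r=\omega_r(G)$ be the largest size of a set with such a representation, and let $\omega_0=0$.

Thus $\omega_1=\omega(G)$. A union of $r$ cliques is represented in $\mathbb R^r$ by coordinate vectors. In a perfect graph these are the only representable sets, because a representable set contains no independent set of size $r+1$. For every graph,
$$\min\{p,\omega_r+1\}\le\omega_{r+1}\le\omega_r+d+1.\tag{2.1}$$
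For the first inequality, give an additional vertex a new coordinate. For the second, delete from a represented set $T$ a vertex $i$ of minimum degree in $G[T]$ together with its neighbors. The remaining vectors lie in $v_i^\perp$.

**Definition 2.3.** A *$k$-stress* of $R\in\mathbb R^{p\times m}$ is a nonzero positive semidefinite $K\in\mathbb S_G$ with $\mathrm{rank}(K)\le k$ and $KR=0$. Let $\mathrm{mlt}_k(G)$ be the smallest $m$ for which almost every $R\in\mathbb R^{p\times m}$ has no $k$-stress.

By Bernstein et al. (2024, Lemma 3.9), $\mathrm{mlt}_p(G)=\mathrm{mlt}(G)$.

### 2.2 A Condition on the Number of Covariates

If $k=q$ the rank constraint is vacuous, so it can have an effect only when enough directions of $X$ are discarded. We use the following condition.

$$\textbf{Assumption 1:}\qquad q+\omega_{h+1}\ \ge\ \min\{p,\ (h+k+1)(d+1)\}.$$

For bounded $d,h,k$, this asks for a bounded number of covariates, however large $p$ is.

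### 2.3 Threshold Results

**Theorem 2.1.** *The following hold for every graph $G$.*

1. *If $n<q+\omega_{h+1}$, the likelihood is unbounded on $\mathcal M$ for every dataset.*
2. *Under Assumption 1, $N\le q+\omega_{h+k}$. In particular, $N=q+\omega_{h+1}$ when $k=1$.*
3. *Without Assumption 1, $N\le q+\omega_{h+1}+(d+1)\sqrt{\omega_h}+(d+1)^2$. If $G$ is chordal, then $N=q+\omega_{h+1}$.*

Our second theorem describes the dependence on $k$. Let $c(T)$ be the number of connected components of the complement of $G[T]$. Let $D_k$ be the largest average degree of a subgraph of $G$ with at most $k$ vertices.

**Theorem 2.2.** *Let $h=0$. Under Assumption 1, $N=q+\mathrm{mlt}_k(G)$, and the maximum likelihood estimate exists almost surely for $n\ge N$. The invariants $\mathrm{mlt}_k$ have the following properties.*

1. *For every graph, $\mathrm{mlt}_1(G)=\omega(G)$ and*
$$\mathrm{mlt}_2(G)=\max\left\{\left\lfloor\frac{|T|+c(T)}2\right\rfloor:\ T\text{ is a union of two cliques}\right\}.\tag{2.2}$$
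2. *For every graph and $2\le k\le p$,*
$$\max\left\{\frac{\omega_k}k,\ \frac{\sqrt{D_k}}2\right\}\le\mathrm{mlt}_k(G)\le1+2D_k\,\frac{\omega_k}k.\tag{2.3}$$
3. *For all sufficiently large $k$,*
$$1.13^k\le\sup_G\frac{\mathrm{mlt}_k(G)}{\omega(G)}\le2^{k-1}.$$
4. *There are an absolute constant $c_*>0$ and, for each $\epsilon>0$, a constant $C_\epsilon$ with the following property. If $G$ is uniformly random, then with probability tending to one as $p\to\infty$,*
$$\max\{(2-\epsilon)\log_2p,\ c_*k\}\le\mathrm{mlt}_k(G)\le(2+\epsilon)\log_2p+C_\epsilon k$$
*simultaneously for all $1\le k\le p$.*

If $\Lambda$ denotes the left side of (2.3), the right side is at most $1+8\Lambda^3$. So there are just two ways for $\mathrm{mlt}_k(G)$ to be large: a dense subgraph on at most $k$ vertices, or far more than $k$ vertices represented in $\mathbb R^k$.

The saving described by Theorem 2.2 is in the residual degrees of freedom. Since $N\ge\max\{q,\mathrm{mlt}(G)\}$, the total sample size falls by at most a factor of two.

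**Corollary 2.3.** *For $h=0$ and $k=1$, it is NP-hard to decide, given $G$ and integer data, whether the likelihood is unbounded.*

The proofs are in the Appendix.

## 3 Examples

**Cycles.** Let $G$ be a cycle of length $p\ge4$ and let $h=0$. Here $\mathrm{mlt}(G)=3$ (Buhl, 1993). For all $q$ and $k$,
$$N=\begin{cases}q+2,&k<\min\{q,p-2\},\\ q+3,&\text{otherwise.}\end{cases}$$
To see this, take $n=q+2$ in Lemma 5.1. With positive probability there is a nonzero positive semidefinite $K\in\mathbb S_G$ with $KR=0$. For $R$ in general position, every nonzero row of such a $K$ has three nonzero entries, so $K$ is nonzero on every edge. A kernel vector is then determined by two consecutive entries, so $\ker K$ is the column space of $R$. Hence $\mathrm{rank}(KF)=\min\{q,p-2\}$ almost surely. On a long cycle, discarding a single direction of $X$ already lowers the threshold.

**Grids.** A planar grid is perfect and has $d=2$. If it contains $h+1$ disjoint edges and $q\ge h+4$, then $N=q+2h+2$ for $k=1$.

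**Complements of matchings.** Let $G$ be the complete graph on $2s$ vertices with a perfect matching removed. Then $\mathrm{mlt}_1(G)=s$ and $\mathrm{mlt}_2(G)=\lfloor3s/2\rfloor$. A second sufficient direction thus costs about $p/4$ further observations.

**Kochen–Specker graphs.** Kochen & Specker (1967) constructed a finite set of directions in $\mathbb R^3$ whose orthogonality graph is not 3-colorable. Let $G$ join the non-orthogonal pairs. Three cliques do not cover $G$, but $\omega_3=p$, so two latent variables force $N=q+p$. Hence orthonormal representations cannot be replaced by unions of cliques in Theorem 2.1.

## 4 Further Directions

For random graphs with $\log p\ll k\ll p$, a parameter count suggests $\mathrm{mlt}_k(G)\sim k/2$; we have established only the order of magnitude. It would also be of interest to find an exact formula for $k=3$, and to describe the transition from $q+\mathrm{mlt}(G)$ to $q+\mathrm{mlt}_k(G)$ when Assumption 1 fails. Finally, for $h>0$ a bounded likelihood need not attain its supremum, as with Heywood cases in factor analysis. We have not addressed how often this occurs.

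## 5 Appendix

### 5.1 Proof of Theorem 2.1

The proof has three steps.

1. We maximize over all parameters except $\Theta_Y$ and show that unboundedness requires a degenerate matrix in the closure $\overline{\mathcal K}$.
2. We describe the ranges of matrices in $\overline{\mathcal K}$. The difficulty is that $S$ and $L$ can diverge while $S-L$ converges.
3. We compare these ranges with generic data.

#### 5.1.1 From the Likelihood to Obstructions

Put $K=\Theta_Y$, $B=-K^{-1}\Theta_{YX}$, and $\Psi=\Theta_X-\Theta_{YX}'K^{-1}\Theta_{YX}$. These vary independently over $\mathcal K$, the matrices of rank at most $k$, and the positive definite matrices. We have
$$\ell=\Big[\log\det\Psi-\tfrac1n\mathrm{trace}(\mathbf X'\Psi\mathbf X)\Big]+\Big[\log\det K-\tfrac1n\|K^{1/2}(\mathbf Y-B\mathbf X)\|_{\mathrm F}^2\Big].$$
The first bracket is unbounded if $\mathrm{rank}(\mathbf X)<q$, and attains its maximum otherwise.

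Assume that $\mathrm{rank}(\mathbf X)=q$, and let $m=n-q$. Choose an orthogonal matrix $[Q_1\ Q_2]$, where $Q_2$ has $m$ columns and $\mathbf XQ_2=0$. Set
$$F=\mathbf YQ_1\in\mathbb R^{p\times q},\qquad R=\mathbf YQ_2\in\mathbb R^{p\times m}.$$
For fixed $\mathbf X$, the map $\mathbf Y\mapsto[F\ R]$ preserves Lebesgue measure. Since $\mathbf XQ_1$ is invertible, the Eckart–Young theorem shows that the maximum of the second bracket over $B$ is $\log\det K-g(K)/n$, where
$$g(K)=\mathrm{trace}(R'KR)+\min_{\mathrm{rank}(M)\le k}\|K^{1/2}(F-M)\|_{\mathrm F}^2=\mathrm{trace}(R'KR)+\sum_{j>k}\lambda_j(F'KF).$$
The eigenvalues are in decreasing order. Call a nonzero $K\in\overline{\mathcal K}$ an *obstruction* if $g(K)=0$, that is, if
$$KR=0\quad\text{and}\quad\mathrm{rank}(KF)\le k.$$

**Lemma 5.1.** *If there is no obstruction, the likelihood is bounded, and for $h=0$ it attains its maximum. If $K$ is an obstruction and $I+tK\in\mathcal K$ for all $t>0$, the likelihood is unbounded. The last membership is automatic when $h=0$.*

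*Proof.* The function $g$ is continuous, nonnegative, and homogeneous of degree one on the closed cone $\overline{\mathcal K}$. If there is no obstruction, compactness gives $g(K)\ge\eta\,\mathrm{trace}(K)$ for some $\eta>0$. This bounds $\log\det K-g(K)/n$. When $h=0$ it also makes the superlevel sets in $\mathcal K$ compact.

Now let $K$ be an obstruction, and let $\Pi$ be the projection onto the row space of $KF$. Taking $M=F\Pi$ gives $g(I+tK)\le\|\mathbf Y\|_{\mathrm F}^2$ for all $t$, while $\log\det(I+tK)\to\infty$. ∎

#### 5.1.2 Limits of Latent-Variable Precision Matrices

**Proposition 5.2.** *Let $K\in\overline{\mathcal K}$ have rank $r\ge1$ and range $U$, and let $T=\{i:K_{ii}>0\}$.*

*(a) $|T|\le\omega_{h+r}$.*

*(b) For $1\le j\le r$, the space $U$ has a $j$-dimensional subspace supported on at most $(h+j)(d+1)$ coordinates. If $G$ is chordal, it has one supported on a union of $h+j$ cliques.*

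*(c) Suppose that $\omega_h<p$. There are $\gamma\in\mathbb R^T$ and $\Gamma\in\mathbb S_{G[T]}$ with unit diagonal such that*
$$A(\gamma,\Gamma)=\{w\in\mathbb R^T:\mathrm{diag}(\gamma)w\in\mathrm{range}(\Gamma)\}$$
*contains $U$ and has dimension at most $\omega_h+r$.*

*Proof.* Write $K=\lim_tK_t$, where $K_t=S_t-C_tC_t'\succ0$, $S_t\in\mathbb S_G$, and $C_t\in\mathbb R^{p\times h}$. Let $u_i^t$, $u_i$, and $c_i^t$ be the rows of $K_t^{1/2}$, $K^{1/2}$, and $C_t$. The vectors $(u_i^t,c_i^t)$ have Gram matrix $S_t$, so they are orthogonal for nonadjacent vertices.

Let $v_i^t=\gamma_i^t(u_i^t,c_i^t)$ be these vectors normalized to unit length. For $i\in T$ we have $u_i^t\to u_i\ne0$, so $\gamma_i^t$ is bounded. Along a subsequence,
$$\gamma_i^t\to\gamma_i\ge0,\qquad v_i^t\to v_i=(\gamma_iu_i,b_i)\in U\oplus\mathbb R^h\qquad(i\in T).$$

(a) The vectors $v_i$ are an orthonormal representation of $T$ in dimension $r+h$.

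(b) Starting from $T$, repeatedly select a vertex of minimum degree in the remaining graph and delete it with its neighbors. Each step deletes at most $d+1$ vertices. In the chordal case select a simplicial vertex instead, so that each step deletes a clique.

If $T$ is exhausted within $h+j$ steps, we are done, since $U\subseteq\mathbb R^T$. Otherwise the first $h+j$ selected vertices form an independent set $I$. Let $T_0\subseteq T$ be the set deleted in these steps.

The span of the orthonormal vectors $(v_i^t)_{i\in I}$ contains $j$ orthonormal vectors of the form $(x_a^t,0)$, $1\le a\le j$. If $l\in T\setminus T_0$, then $v_l^t$ is orthogonal to this span, and so $\langle u_l^t,x_a^t\rangle=0$. Along a further subsequence, the $x_a^t$ converge to orthonormal vectors
$$x_a\in\mathrm{span}\{\gamma_iu_i:i\in I\}\subseteq U.$$
The vectors $K^{1/2}x_a=(\langle u_l,x_a\rangle)_l$ are therefore independent, lie in $U$, and are supported on $T_0$.

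(c) Let $\Gamma$ be the Gram matrix of the $v_i$, so that $\mathrm{range}(\Gamma)$ consists of the vectors $(\langle v_i,y\rangle)_{i\in T}$. If $w=K^{1/2}x$, then $\gamma_iw_i=\langle v_i,(x,0)\rangle$. Hence $U\subseteq A(\gamma,\Gamma)$.

Let $J=\{i\in T:\gamma_i=0\}$. The vectors $(v_i)_{i\in J}$ span a subspace of $\{0\}\oplus\mathbb R^h$, of dimension $h'$ say. By (2.1),
$$|J|\le\omega_{h'}\le\omega_h-(h-h').$$
The map $w\mapsto\mathrm{diag}(\gamma)w$ has a kernel of dimension $|J|$. It sends $A(\gamma,\Gamma)$ into the vectors of $\mathrm{range}(\Gamma)$ that vanish on $J$, and these form a space of dimension at most $r+h-h'$. Adding the two dimensions proves the claim. ∎

**Corollary 5.3.** *If $n\ge\min\{p,(h+k+1)(d+1)\}$ and $[F\ R]$ is in general position, then every obstruction has rank at most $k$.*

*Proof.* Otherwise, by Proposition 5.2(b), the range of some obstruction $K$ contains a $(k+1)$-dimensional subspace supported on at most $n$ coordinates. The map $a\mapsto a'[F\ R]$ is injective on this subspace. Thus $K[F\ R]=[KF\ \ 0]$ has rank at least $k+1$, a contradiction. ∎

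#### 5.1.3 From Obstructions to Thresholds

**Part 1.** We may assume that $\mathrm{rank}(\mathbf X)=q$. Let $(v_i)_{i\in T}$ be an orthonormal representation in $\mathbb R^{h+1}$ with $|T|=\omega_{h+1}>m$. Rotate it so that all first coordinates $v_{i1}$ are nonzero. Choose $a\ne0$ supported on $T$ with $a'R=0$.

Assign the vector $(a_i/v_{i1})v_i$ to each $i\in T$, and zero to the other vertices. The Gram matrix $S$ of these vectors lies in $\mathbb S_G$. It equals $aa'+L$ with $L\succeq0$ of rank at most $h$. Hence
$$I+taa'=(I+tS)-tL\in\mathcal K\qquad(t>0).$$
So $aa'$ lies in $\overline{\mathcal K}$, and it is an obstruction because $k\ge1$. Lemma 5.1 applies.

For the upper bounds we may assume that $R$ and $[F\ R]$ are in general position. Then a nonzero vector $a$ with $a'R=0$ has more than $m$ nonzero entries.

**Part 2.** Let $m=\omega_{h+k}$. Assumption 1 and Corollary 5.3 show that an obstruction has rank at most $k$. By Proposition 5.2(a), its rows then have at most $m$ nonzero entries. This is impossible.

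**Part 3.** Suppose first that $G$ is chordal and $m=\omega_{h+1}$. Proposition 5.2(b) with $j=1$ gives a nonzero vector in the range of any obstruction with at most $m$ nonzero entries. So there is no obstruction.

Now let $G$ be arbitrary. Since $m=p$ always suffices, we may assume that $\omega_h<p$. Consider an obstruction with $r,U,T$ as in Proposition 5.2. By (2.1), $|T|\le\omega_h+r(d+1)$. The rows of $R$ indexed by $T$ have $r$ independent linear relations, so general position gives
$$m\le|T|-r\le\omega_h+rd.\tag{5.1}$$

For a second bound, fix $r$ and $T$. Consider all tuples $(\gamma,\Gamma,U,R)$ in which $\Gamma\in\mathbb S_{G[T]}$ has unit diagonal, $\dim A(\gamma,\Gamma)\le\omega_h+r$, $U$ is an $r$-dimensional subspace of $A(\gamma,\Gamma)$, and the columns of $R$ are orthogonal to $U$. As $G[T]$ has at most $d|T|$ edges, these tuples form a semialgebraic set of dimension at most
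$$(d+1)|T|+r\omega_h+(p-r)m.$$
Its projection to $R$ is null unless this number is at least $pm$. By Proposition 5.2(c), for almost every $R$, every obstruction therefore satisfies
$$m\le\omega_h+\frac{(d+1)|T|}r\le\omega_h+\frac{(d+1)\omega_h}r+(d+1)^2.\tag{5.2}$$
Use (5.1) if $r\le\sqrt{\omega_h}$ and (5.2) otherwise. In both cases $m\le\omega_h+(d+1)\sqrt{\omega_h}+(d+1)^2$. The claim follows because $\omega_h+1\le\omega_{h+1}$. ∎

### 5.2 Proof of Theorem 2.2

A matrix $aa'$ lies in $\mathbb S_G$ exactly when the support of $a$ is a clique. Hence $\mathrm{mlt}_1(G)=\omega(G)\le\mathrm{mlt}_k(G)$.

When $h=0$, every $k$-stress of $R$ is an obstruction. Conversely, under Assumption 1 and for $m\ge\omega(G)$, Corollary 5.3 shows that almost surely every obstruction is a $k$-stress. Lemma 5.1 gives $N=q+\mathrm{mlt}_k(G)$ and the existence of the estimate.

We will use the following consequence of general position.

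**Lemma 5.4.** *If $m<\mathrm{mlt}_k(G)$, there are a nonempty set $T$ and nonzero vectors $(v_i)_{i\in T}$ in $\mathbb R^k$ whose non-orthogonal pairs form a subgraph of $G$ with minimum degree at least $m$. In particular, $m<|T|\le\omega_k$.*

*Proof.* Some $R\in\mathbb R^{p\times m}$ in general position has a $k$-stress. Write it as a Gram matrix and discard the zero vectors. Each nonzero row of the stress has at least $m+1$ nonzero entries. ∎

#### 5.2.1 Two Sufficient Directions

Identify $\mathbb R^2$ with $\mathbb C$, and let $R_l\in\mathbb R^m$ be the rows of $R$. A positive semidefinite matrix of rank at most two has the form $K_{ll'}=\mathrm{Re}(z_l\bar z_{l'})$. The condition $KR=0$ becomes
$$\sum_lz_lR_l=0\quad\text{in }\mathbb C^m.\tag{5.3}$$

Suppose that $K\in\mathbb S_G$, and let $T$ be the support of $z$. Across each nonedge in $T$, the line $\mathbb Rz_l$ turns by a right angle. So the complement of $G[T]$ is bipartite; equivalently, $T$ is a union of two cliques. If the components of the complement have sides $A_j,B_j$, then
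$$z_l=t_le^{\mathrm i\theta_j}\quad(l\in A_j),\qquad z_l=\mathrm it_le^{\mathrm i\theta_j}\quad(l\in B_j)\tag{5.4}$$
for real $t_l,\theta_j$. Conversely, if $T$ is a union of two cliques, every choice of these parameters gives a matrix in $\mathbb S_G$.

**Upper bound.** Let $m$ be the right side of (2.2). Taking $T$ to be a clique shows that $m\ge\omega(G)$, which excludes stresses of rank one for almost every $R$. Up to a complex scalar, the vectors (5.4) with support $T$ depend on at most $|T|+c(T)-2<2m$ real parameters. When $K$ has rank two, (5.3) imposes $2m$ independent linear conditions on $R$. The matrices $R$ with such a stress therefore form a null set.

**Lower bound.** Fix a union $T$ of two cliques, and put $m=\lfloor(|T|+c(T))/2\rfloor-1$. We show that $\mathrm{mlt}_2(G)>m$.

Suppose that the complement of $G[T]$ has $s$ isolated vertices and $c$ other components. In each of the latter, mark vertices $a_j\in A_j$ and $b_j\in B_j$. From their unmarked vertices, choose as many disjoint pairs as possible, each pair meeting two different sides among the $2c$ sides. Say there are $y$ pairs and $x$ unpaired vertices. The unpaired vertices all lie in one side, which we label $A_c$. With $u=\lfloor(c+x)/2\rfloor$, we have
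$$m+1=c+u+y+s.$$

In the following cases $G$ has a clique of size $m+1$, which suffices.

- If $c=0$, take $T$.
- If $c=1$, take the larger side together with the isolated vertices.
- If $x\ge c\ge2$, maximality forces every pair to meet $A_c$. The sides $A_j$ and the isolated vertices then form a clique of size at least $c+x+y+s\ge m+1$.

It remains to treat $c\ge2$ and $x<c$. In this case $x\le u$ and $1\le u<c$. We construct $R$ and a nonzero solution $z$ of (5.3) at which the derivative of the left side, with respect to the parameters of $z$, maps onto $\mathbb C^m$. By the implicit function theorem, every nearby $R$ then has a 2-stress.

We begin with the marked and unpaired vertices, in dimension $m_0=c-1+u$. Choose $w_1,\dots,w_c\in\mathbb C^{m_0}$ with sum zero, such that their complex span $W$ has dimension $c-1$ and any $u$ of the conjugates $\bar w_j$ form a basis of $\mathbb C^{m_0}/W$. A generic choice works. Indeed, each condition is Zariski open in the real coordinates, and the conditions are symmetric in the indices. The condition for $\{1,\dots,u\}$ is met by
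$$w_j=\mathbf e_j+\mathrm i\,\mathbf e_{c-1+j}\quad(j\le u),\qquad w_j=\mathbf e_j\quad(u<j<c).$$

Given the angles $\theta_j$, set $t_{a_j}=t_{b_j}=1$ and define real rows by
$$R_{a_j}+\mathrm iR_{b_j}=e^{-\mathrm i\theta_j}w_j.$$
For each unpaired vertex set $t_l=0$. Choose the real rows $R_l$ of these $x$ vertices so that, together with $\bar w_{u+1},\dots,\bar w_{2u-x}$, they form a basis $\mathcal B$ of $\mathbb C^{m_0}/W$. This is possible because $2u-x\le c$ and the real vectors span $\mathbb C^{m_0}$.

Now (5.3) reads $\sum_jw_j=0$, which holds. The derivatives in the directions $\partial_{t_{a_j}}+\partial_{t_{b_j}}$, $\partial_{\theta_j}$, and $\partial_{t_{a_j}}-\partial_{t_{b_j}}$ are
$$w_j,\qquad\mathrm iw_j,\qquad e^{2\mathrm i\theta_j}\bar w_j.$$
An unpaired vertex contributes $e^{\mathrm i\theta_c}R_l$.

Take $\theta_j=0$ for $j>u$. The image of the derivative then contains $W$ and, modulo $W$, the real span of $\mathcal B$. Write $g_j\in\mathbb C^u$ for the coordinates of $\bar w_j$ in $\mathcal B$. The derivative is onto provided that
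$$\det\big[\mathrm{Im}(e^{2\mathrm i\theta_j}g_j)\big]_{j\le u}\ne0.$$
In this trigonometric polynomial, the coefficient of $e^{2\mathrm i(\theta_1+\dots+\theta_u)}$ is $(2\mathrm i)^{-u}\det[g_1,\dots,g_u]\ne0$. So suitable angles exist. Perturb all the angles slightly, keeping the $w_j$ fixed. This preserves surjectivity, and we may thereby make the $2c$ lines in (5.4) distinct.

Finally, add the $y$ pairs and the $s$ isolated vertices one at a time. Each time, append a new coordinate in which all earlier rows vanish. Give the new vertex or pair the row $\mathbf e_{\rm new}$ and the value $z_l=0$. An isolated vertex has a free parameter $z_l\in\mathbb C$, and the two vertices of a pair move along distinct lines. In either case the image of the derivative gains $\mathbb C\mathbf e_{\rm new}$. We arrive at dimension $m_0+y+s=m$, which proves (2.2). ∎

#### 5.2.2 General Sufficient Dimension

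We use two results from rigidity theory.

- A graph with at least $t+2$ vertices that is globally rigid in $\mathbb R^t$ has $\mathrm{mlt}\ge t+2$ (Bernstein et al., 2024, Theorem 1.18).
- Every $t(t+1)$-connected graph is globally rigid in $\mathbb R^t$ (Villányi, 2025).

A matrix supported on $k$ vertices has rank at most $k$. Therefore
$$\mathrm{mlt}_k(G)\ge\mathrm{mlt}(H)\quad\text{for every subgraph }H\text{ with at most }k\text{ vertices}.\tag{5.5}$$

**Part 2.** Let $(v_i)$ be an orthonormal representation of $\omega_k$ vertices in $\mathbb R^k$. If $km<\omega_k$, the linear system $\sum_it_iv_iR_i'=0$ has a nonzero solution for every $R$. The Gram matrix of the vectors $t_iv_i$ is then a $k$-stress. Thus $\mathrm{mlt}_k(G)\ge\omega_k/k$.

If $D_k<16$, then $\omega(G)\ge\sqrt{D_k}/2$. Otherwise put $t=\lfloor\sqrt{D_k}/2\rfloor-1\ge1$. A graph of average degree at least $4t(t+1)$ has a $t(t+1)$-connected subgraph (Mader, 1972). The two rigidity results and (5.5) give $\mathrm{mlt}_k(G)\ge t+2>\sqrt{D_k}/2$.

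For the upper bound, apply Lemma 5.4 with $m=\mathrm{mlt}_k(G)-1$. If $|T|\le k$, then $m\le D_k$, which suffices because $\omega_k\ge k$. Otherwise, averaging over the $k$-subsets of $T$ gives
$$D_k\ge\frac{m(k-1)}{|T|-1}\ge\frac{mk}{2\omega_k}.$$

**Part 3.** Rotate a representation in $\mathbb R^k$ so that no coordinate vanishes. Vectors in the same orthant or in opposite orthants are not orthogonal, so the represented set is covered by $2^{k-1}$ cliques. By Lemma 5.4, $\mathrm{mlt}_k(G)\le\omega_k\le2^{k-1}\omega(G)$.

For the lower bound, let $k=4b$ with $b$ prime. Let the vertices of $G$ be the $2b$-subsets of a $4b$-set, adjacent unless they share exactly $b$ elements. Their normalized sign vectors form an orthonormal representation in $\mathbb R^k$. Frankl & Wilson (1981) proved that a family of such sets with no intersection of size $b$ has at most $2\binom{4b-1}{b-1}$ members. By part 2,
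$$\frac{\mathrm{mlt}_k(G)}{\omega(G)}\ge\frac{\binom{4b}{2b}}{2k\binom{4b-1}{b-1}}=\left(\frac{3^{3/4}}2-o(1)\right)^k.$$
Since $3^{3/4}/2>1.139$, monotonicity in $k$ and the prime number theorem give the claim for all large $k$. ∎

#### 5.2.3 Random Graphs

**Upper bound.** Fix $s$ vertices. Consider the graphs $H$ on these vertices with exactly $M$ edges that arise as the non-orthogonal pairs of vectors $v_1,\dots,v_s\in\mathbb R^k$. Following Rónyai et al. (2001), associate with $H$ the polynomial
$$P_H(v)=\prod_{ij\in H}\langle v_i,v_j\rangle.$$
At vectors realizing $H$, the polynomial $P_H$ is nonzero and the polynomial of every other graph with $M$ edges vanishes. These polynomials are therefore linearly independent. They are homogeneous of degree $2M$ in $sk$ variables, so there are at most $\binom{2M+sk-1}{2M}$ such graphs.

Each of them is contained in $G$ with probability $2^{-M}$. For any $x\in(2^{-1/2},1)$, Lemma 5.4 gives
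$$\Pr[\mathrm{mlt}_k(G)>m]\le\sum_{s>m}\binom ps\sum_{M\ge sm/2}\binom{2M+sk-1}{2M}2^{-M}\le\sum_{s>m}\frac1{s!}\Big[p\,(1-x)^{-k}(2x^2)^{-m/2}\Big]^s.$$
The second inequality uses $2^{-M}\le x^{2M}(2x^2)^{-sm/2}$ and the power series of $(1-x)^{-sk}$. The bracket is at most one when $m$ equals
$$m_k=\left\lceil\frac{2\log_2p+2k\log_2\frac1{1-x}}{\log_2(2x^2)}\right\rceil.$$
The probability is then at most $1/m_k!$. Since $m_k\ge k+2\log_2p$, the sum of these probabilities over $k$ tends to zero. Choosing $x$ close enough to one proves the upper bound in part 4.

**Lower bound.** With high probability $\omega(G)=(2+o(1))\log_2p$ (Bollobás & Erdős, 1976). This gives the first lower bound, and also the second for $k\le2\log_2p$.

For larger $k$ we use two further results.

- For an absolute constant $\kappa>0$, a uniformly random graph on $s$ vertices is rigid in dimension $\lfloor\kappa s\rfloor$ with probability tending to one. This is due to Jordán, Liu and Villányi; see Krivelevich et al. (2026, Theorem 1.1 and the preceding discussion).
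- A graph that is rigid in $\mathbb R^{t+1}$ is globally rigid in $\mathbb R^t$ (Jordán, 2017).

Together with the bound of Bernstein et al., these show that such a graph has $\mathrm{mlt}\ge\kappa s$ with probability tending to one.

Let $\eta_p\to0$ be the supremum of the failure probabilities over $s\ge\log_2p$. For each power of two $s\in[\log_2p,p]$, consider $\lfloor p/s\rfloor$ disjoint sets of $s$ vertices. They all fail with probability at most $\eta_p^{\lfloor p/s\rfloor}$. These exponents are distinct positive integers, so the total failure probability is at most $\eta_p/(1-\eta_p)$. Outside this event, (5.5) gives $\mathrm{mlt}_k(G)\ge\kappa k/2$ for every $2\log_2p\le k\le p$. ∎

### 5.3 Proof of Corollary 2.3

Given $G$ and $1\le m<p$, let $q=p$ and $n=p+m$. Set
$$\mathbf X=[I_p\ \ 0],\qquad\mathbf Y=[I_p\ \ R],\qquad R_{ij}=i^{j-1}.$$
These data have polynomial bit length, and the Vandermonde matrix $R$ is in general position. Since $F=I_p$, the obstructions are exactly the nonzero matrices $aa'$ for which $a$ is supported on a clique and $a'R=0$. By Lemma 5.1, the likelihood is unbounded if and only if $\omega(G)>m$. This is a reduction from the clique problem. ∎
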